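# A Direct Proof of Optimal Finite State Monitoring over Lossy Event Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor that loses events should still report every violation that its observations make certain. Kushwaha, Purandare and Dwyer constructed such a monitor for any finite state property with a trap error state and any relation describing the loss. We prove their theorem, with filters read segment by segment as in their examples, by turning a run of the monitor into a filter and a filter into a run. The proof needs no auxiliary lemma, determinization or minimization. It also shows that, for a fixed property, a finite part of the loss relation already gives the same monitor. The underlying path argument is classical, and our contribution is to apply it directly to filters.

**Keywords:** Runtime Verification · Finite State Properties · Lossy Event Streams

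## 1 Introduction

A run-time monitor follows the events of a program and raises an alarm when they break a specification. In deployment it may receive only summaries of those events, because a channel is unreliable or because full instrumentation costs too much. Many executions then look alike, and an alarm is justified only if all of them are violations.

Kushwaha, Purandare and Dwyer [1] model such losses by a relation between strings of events and the symbols that replace them. Their main theorem [1, Theorem 3] builds a nondeterministic monitor on the states of the original property. It raises no false alarm, and it raises every alarm that any monitor with that guarantee raises.

Their proof rests on a product formula for the executions behind a lossy stream, a labelling of minimized automata by sets of states, and a completeness theorem for monitors so labelled. A calculation with sets of states then gives the converse inclusion. A shorter route is available from language theory: prove the product formula, apply the classical argument for inverse substitutions [3,4], and treat separately the executions that stop inside a segment.

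In this paper we remove these intermediate statements. We contribute (a) *a proof of the theorem from the definitions, with one construction in each direction*, and (b) *a short proof that, for each property, a finite subset of the loss relation gives the same monitor*, which strengthens [1, Theorem 4]. Neither result assumes that the loss relation is regular or computable. Two definitions of [1] cannot be taken literally, and Remarks 1 and 2 explain how we read them. The saving over the language-theoretic route is modest, and §6 says exactly what it is.

The next section shows the idea on an example. After fixing notation in §3, we prove both results in §4. We instantiate them in §5 and discuss related work in §6.

## 2 Overview

Consider an iterator that must not be advanced ($n$) once its collection has been updated ($u$), a reduced form of the running example of [1]. Suppose that any two consecutive events may be replaced by the symbol $2$. The first two transition columns below give the property. The last shows where two unknown events can lead, with one *witness* segment for each destination.

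| State | $n$ | $u$ | $2$ |
|---|---|---|---|
| $q_0$ | $q_0$ | $q_1$ | $q_0$ by $nn$; $q_1$ by $uu$; $q_{err}$ by $un$ |
| $q_1$ | $q_{err}$ | $q_1$ | $q_1$ by $uu$; $q_{err}$ by $nn$ |
| $q_{err}$ | $q_{err}$ | $q_{err}$ | $q_{err}$ by $nn$ |

The whole table is the optimal monitor. On the stream $2n2$ it has the run $q_0,q_0,q_0,q_1$. Writing out the witnesses gives the non-violating execution $nn\cdot n\cdot uu$, so an alarm on $2n2$ could be false.

Conversely, take any non-violating execution and record the state of the property each time a symbol is output. These states form a run of the table that avoids $q_{err}$. The stream $2un$ has no such run, so an alarm on it is justified. These two observations make up the proof.

## 3 Basic Definitions

Notation: $x\preceq x'$ means that $x$ is a prefix of $x'$, possibly equal to it, and $\epsilon$ is the empty string. The alphabets $\Sigma$ and $\Gamma$ are finite. A *trace* is a finite or infinite sequence over $\Sigma$. Its finite prefixes are its *executions*.

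**Definition 1 (Finite-state property).** A property is a deterministic finite automaton (DFA) $\phi=(Q,\Sigma,\delta,q_0,Q\setminus\{q_{err}\})$ in which $q_{err}$ is a *trap*: no transition leads from it to another state. We extend $\delta$ to strings. The *non-violating* executions form the language $L(\phi)=\{x\mid\delta(q_0,x)\neq q_{err}\}$.

**Definition 2 (NFA property).** An NFA property is a nondeterministic finite automaton $\psi=(Q,\Gamma,\delta^\psi,q_0,Q\setminus\{q_{err}\})$ in which $q_{err}$ is a trap. A *run* on $\gamma_1\cdots\gamma_k$ is a sequence $p_0,\dots,p_k$ with $p_0=q_0$ and $p_i\in\delta^\psi(p_{i-1},\gamma_i)$ for $1\le i\le k$. It is *accepting* if $p_k\ne q_{err}$. We write $\delta^\psi(q_0,y)$ for the set of last states of runs on $y$, and $L(\psi)$ for the set of strings with an accepting run.

## 4 Losses, Witnesses, and Optimal Monitors

We first recall the framework of [1]. We then prove the optimality theorem and show that finite loss models suffice.

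**Definition 3 (Loss model).** A loss model is any relation $R\subseteq\Sigma^*\times\Gamma$. When $sR\gamma$, the symbol $\gamma$ may replace the *segment* $s$.

A filter records what has been output after each execution of a trace.

**Definition 4 (Filters and completions).** Let $f$ map the executions of a trace to $\Gamma^*$. A string $y$ *appears at* $x$ if $x$ is the shortest of these executions with $y\preceq f(x)$. We call $f$ a *filter* under $R$ if:

- **(F1)** $x\preceq x'$ implies $f(x)\preceq f(x')$;
- **(F2)** whenever $y$ appears at $x$ and $y\gamma$ appears at $xs$, with $\gamma\in\Gamma$, we have $sR\gamma$.

An execution $x$ is a *completion* of $y$ if, for some filter $f$, we have $f(x)=y$ and $y$ appears at $x$. The set of completions of $y$ is $\mathfrak C(y)$. For $L\subseteq\Sigma^*$, the set of all values $f(x)$ with $f$ a filter and $x\in L$ is $\mathcal F_R(L)$.

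*Remark 1.* The rule in [1, Definition 6] says that if $f$ first takes the value $y$ at $x$, then $f(xs)=y\gamma$ when $sR\gamma$, and $f(xs)=y$ otherwise. Imposed on every $s$, it admits no filter on the trace $aa$ even for the lossless model $\{(a,a)\}$: the choice $x=\epsilon$ forces $f(aa)=f(\epsilon)$, while two single steps force $f(aa)=f(\epsilon)aa$. The examples and proofs of [1] instead let the filter choose its segments and apply the rule from one output to the next. Definition 4 states that reading. It also covers empty segments.

**Definition 5 (Completeness and optimality).** An *alternate monitor* is a finite automaton $\psi$ over $\Gamma$, which reports a violation on the strings outside $L(\psi)$. It is *complete* if every completion of every such string is violating. Equivalently, $L(\psi)$ contains

$$L_{opt}=\{y\in\Gamma^*\mid \mathfrak C(y)\cap L(\phi)\ne\varnothing\}.$$

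A complete alternate monitor is *optimal* if its language is contained in that of every complete alternate monitor.

*Remark 2.* The competing monitors must be complete, since otherwise the monitor that rejects everything would compete. The abstract of [1] includes this condition, although its Definition 9 omits it.

**Definition 6 (Superposed monitors).** An NFA property $\psi$ on the states of $\phi$ is *superposed* if $\delta(q_0,x)\in\delta^\psi(q_0,y)$ whenever $x\in\mathfrak C(y)$.

The next theorem is [1, Theorem 3]. That paper describes $L_{opt}$ both by completions and as $\mathcal F_R(L(\phi))$, and we prove the result for both descriptions.

**Theorem 1.** *Let $\phi$ be a property and $R$ any loss model. Define $\psi^*=(Q,\Gamma,\delta^{\psi^*},q_0,Q\setminus\{q_{err}\})$ by*

$$\delta^{\psi^*}(p,\gamma)=\{\delta(p,s)\mid sR\gamma\}.$$

*Then $\psi^*$ is a superposed NFA property, and*

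$$L(\psi^*)=L_{opt}=\mathcal F_R(L(\phi)).$$

*In particular, $\psi^*$ is complete and optimal.*

*Proof.* Call $s$ a *witness* for $(p,\gamma,p')$ if $sR\gamma$ and $\delta(p,s)=p'$. The transitions of $\psi^*$ are exactly the triples with a witness, so $q_{err}$ remains a trap. We show

$$L(\psi^*)\subseteq L_{opt}\subseteq\mathcal F_R(L(\phi))\subseteq L(\psi^*).$$

The middle inclusion holds by the definition of a completion. For the other two, fix $y=\gamma_1\cdots\gamma_k$ and put $y_i=\gamma_1\cdots\gamma_i$ for $0\le i\le k$.

*Subproof 1: a run gives a filter.* Let $p_0,\dots,p_k$ be a run on $y$. Choose a witness $s_i$ for its $i$-th transition and put $x_i=s_1\cdots s_i$, so that $\delta(q_0,x_i)=p_i$. For $z\preceq x_k$, let $f(z)=y_j$, where $j$ is the largest index with $x_j\preceq z$.

Condition (F1) holds because $j$ does not decrease as $z$ grows. The strings that appear are the $y_i$, and $y_i$ appears at $x_i$, so (F2) holds because $s_iR\gamma_i$. Since $f(x_k)=y$, the execution $x_k$ is a completion of $y$. If the run is accepting, then $x_k\in L(\phi)$ and hence $y\in L_{opt}$.

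*Subproof 2: a filter gives a run.* Let $y=f(x)$ for a filter $f$. Each $y_i$ appears at some $x_i$, and $\epsilon=x_0\preceq x_1\preceq\dots\preceq x_k\preceq x$. Write $x_i=x_{i-1}s_i$ and put $p_i=\delta(q_0,x_i)$. By (F2), $s_i$ is a witness for $(p_{i-1},\gamma_i,p_i)$, so $p_0,\dots,p_k$ is a run on $y$.

If $x\in L(\phi)$, then $p_k\ne q_{err}$, because $x_k\preceq x$ and $q_{err}$ is a trap. Hence $y\in L(\psi^*)$. Finally, if $y$ appears at $x$, then $x_k=x$ and the run ends in $\delta(q_0,x)$. Thus $\psi^*$ is superposed. ∎

*Remark 3 (The deterministic monitor).* In [1] the automaton $\psi^*$ is then determinized and minimized, and each state is labelled by the union of the subsets merged into it. The language is unchanged, and the label reached on $y$ contains $\delta^{\psi^*}(q_0,y)$. The conclusions of Theorem 1 therefore carry over to that monitor.

*Remark 4 (Agreement with the completions of [1]).* The filter in Subproof 1 can be built from any segments with $s_iR\gamma_i$, and Subproof 2 cuts every completion into such segments. Hence $\mathfrak C(y)=R^{-1}(\gamma_1)\cdots R^{-1}(\gamma_k)$, which is the product formula of [1, Theorem 1]. So Definition 4 yields the same completions, and the same $L_{opt}$, as those used in [1].

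Witnesses also show how little of a loss model the monitor depends on. A nondeterministic finite-state transducer (NFT) *represents* $R$ if its input–output pairs are exactly the pairs $(s_1\cdots s_k,\gamma_1\cdots\gamma_k)$ with $k\ge0$ and $s_iR\gamma_i$ for all $i$. We allow transitions that read $\epsilon$, which are needed below only for empty segments.

**Theorem 2.** *For every property $\phi$ and loss model $R$, some $R'\subseteq R$ with at most $|Q|^2|\Gamma|$ pairs gives the same automaton $\psi^*$. This $R'$ is represented by an NFT.*

*Proof.* For each transition $(p,\gamma,p')$ of $\psi^*$, choose one witness $s$ and put $(s,\gamma)$ in $R'$. There are at most $|Q|^2|\Gamma|$ transitions. Each keeps a witness, and none is added because $R'\subseteq R$.

For the NFT, take one state as both the initial state and the only final state. For each $(s,\gamma)\in R'$, attach to it a cycle with fresh inner states that reads $s$ and outputs $\gamma$ on its last transition. The accepting paths are exactly the sequences of these cycles. ∎

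*Remark 5.* The relation $R'$ depends on $\phi$. As in [1], both theorems are existence statements when $R$ is arbitrary. Computing $\psi^*$ requires deciding which triples have witnesses.

## 5 Framework Instantiations

We illustrate the theorems on two loss models with infinitely many pairs.

**Silent drops.** In this model from [1], the symbol $b'$ replaces any segment in $\Delta^*b$, where $b\in\Sigma$ and $\Delta\subseteq\Sigma$ is the set of events that can be lost. A witness for $(p,b',p')$ is a path of $\Delta$-events from $p$, followed by a $b$-transition to $p'$. Removing cycles from that path leaves a witness. The optimal monitor is therefore unchanged if we assume that fewer than $|Q|$ events are dropped in a row.

**Balanced segments.** For the property of §2, let a symbol $e$ replace any nonempty segment with equally many $n$ and $u$. These segments form a nonregular language. Each contains both events, so it leads from $q_0$ to $q_1$ or $q_{err}$, and from the other states to $q_{err}$. The two segments $nu$ and $un$ witness all of these transitions, and can stand in for the whole language.

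## 6 Related Work

The framework, the automaton $\psi^*$ and the statement of Theorem 1 are due to Kushwaha et al. [1]. Our comparisons refer to that text, as we have not consulted their later conference paper [2]. Their proof draws on their Theorem 1, Lemma 1 and Theorem 2. It also takes as given that $\psi^*$ is superposed and that the two descriptions of $L_{opt}$ agree. Our two subproofs establish these facts along with the language equality. The idea of cutting an execution at the outputs of a filter comes from the proof of their Theorem 1.

The closest work in language theory concerns inverse substitutions. Calvanese et al. [3] use the same transition rule, for regular sets $R^{-1}(\gamma)$, to rewrite regular expressions in terms of views. Expanding a path of that automaton into words, as in Subproof 1, is the standard justification of their construction. Pin and Sakarovitch [4] give a general algebraic treatment of such inverse images.

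The shortest proof of Theorem 1 that we can assemble from earlier work has three stages:

1. Identify completions with products of segments.
2. Match these products with runs, by paths or by induction on sets of states.
3. Identify $L_{opt}$ with $\mathcal F_R(L(\phi))$.

Each stage is an equivalence. By attaching states to the cut points of a filter, we replace all three with one cycle of inclusions, of which only two need an argument. This simplifies the structure of the proof but introduces no new technique. If filters are discarded and the product formula is taken as a definition, only the second stage remains, and we do not claim to improve on its classical proof.

To obtain an NFT, [1, Theorem 4] enlarges each nonregular set $R^{-1}(\gamma)$ to a regular one and passes through generalized transducers. This enlargement resembles Conway's maximal solutions of language inclusions [5, Chapter 6], reviewed in [6]. Theorem 2 shrinks the relation instead, which avoids the case distinction and gives a finite model. Keeping one witness per transition is a familiar device, and our transducer is the usual flower automaton [7] with outputs added.

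Köhl et al. [8] construct monitors with most-specific verdicts under partial observability, delays and losses. Taleb et al. [9] survey other treatments of uncertainty in runtime verification.

## 7 Conclusion and Future Work

We proved the optimality theorem of [1] by reading a filter off a run and a run off a filter. The witnesses used in the proof also show that, for a fixed property, finitely many pairs of the loss model determine the monitor. The proof of Theorem 1 never uses the finiteness of $Q$. A natural next step is to find classes of infinite state properties and loss models for which the resulting monitor can be run efficiently.
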